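# Square-root curvature correction turns deep linear networks into mirror descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of curvature-corrected learning in deep linear networks relies on a decoupling into singular modes, which fails when the gradients do not commute. We show that block-diagonal natural gradient with the square root of the curvature can be solved without this decoupling. Suppose that a network has even depth $d$, starts balanced with a positive semidefinite map $X$, and receives symmetric gradients $G$. Then a step of any size is exactly $X^{1/d}\mapsto|X^{1/d}-\eta G|$, a reflected form of matrix mirror descent. General matrix problems fit this setting through a symmetric read-out at twice the width. Among all fractional curvature corrections, only this rule and natural gradient itself are path independent.

We draw two consequences for generalization. For stochastic convex learning with bounded gradients over the unit trace ball of positive $n\times n$ matrices, $O(d^2n^{2/(d+1)})$ samples give constant accuracy with early stopping, and the exponent is sharp. For arbitrary linear measurements of an $m\times m$ matrix of norm at most one, a sufficiently deep network started from orthogonal weights of gain $2/3$ converges to an interpolant, whose nuclear norm tends to the minimum as the depth grows. At logarithmic depth, it recovers a rank-$k$ matrix to inverse-polynomial accuracy from $O(mk)$ Gaussian measurements, in polynomially many steps and for every condition number.

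## 1. Introduction

Natural gradient descent (NGD) (Amari, 1998) and its layer-wise approximations (Martens & Grosse, 2015) remove the plateaus that depth creates. In deep linear networks they also remove the preference for low rank that makes depth useful (Bernacchia et al., 2018; Kerekes et al., 2021). Huh (2020) proposed an intermediate rule, $\sqrt{\text{NGD}}$, which preconditions by the inverse square root of the curvature, together with a block-diagonal version, $\sqrt{\text{NGD}}$-d. He argued that these rules keep most of the speed of NGD and much of the resistance to overfitting of gradient descent. His analysis is in continuous time and assumes that the weights share their singular vectors with the target, as does the recent comparison of optimizers by Sabanayagam & Lucey (2026). The problem then splits into scalar equations. This excludes matrix sensing, matrix completion and stochastic gradients, where the choice among solutions matters most.

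The same obstacle limits the theory of gradient descent. When the measurements commute, gradient flow on a factorization is a mirror flow, and its bias can be computed (Gunasekar et al., 2017; Arora et al., 2019; Amid & Warmuth, 2020). Without commutativity the equivalence fails (Li et al., 2022), and so does the conjecture of Gunasekar et al. that small initialization selects the least nuclear norm (Li et al., 2021). Regret bounds for reparametrized gradient descent assume a compatible geometry, and regret can be linear without one (Ghai et al., 2022; Barakat et al., 2026). Zhang & Peyré (2026) prove global convergence at depth two for Polyak–Łojasiewicz losses, at a rate that vanishes with the initial scale. Recovery theorems for overparametrized factorizations, with or without preconditioning, concern depth two and use a number of measurements that is quadratic in the rank and polynomial in the condition number (Li et al., 2018; Stöger & Soltanolkotabi, 2021; Xu et al., 2023). Wu & Rebeschini (2021) reach the optimal rank dependence by replacing the network with explicit mirror descent. Their error decays only logarithmically in the initial scale, and they give no convergence rate for it.

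Here we show that $\sqrt{\text{NGD}}$-d removes the obstacle exactly.

**Our contribution** Items 1, 3 and 4 concern even depth, hidden widths at least the input dimension, symmetric gradients, and a balanced initialization with a positive semidefinite map. Section 2 explains how general matrix problems meet these conditions.

1. $\sqrt{\text{NGD}}$-d is reflected mirror descent, for every step size and every sequence of gradients (Theorem 1). With a cap on the norm and logarithmic depth, it has optimal regret for convex losses over the trace ball (Theorem 2).

2. The exponent one half is forced. In continuous time, no other fractional correction, full or block-diagonal, is path independent, apart from NGD itself. Gradient descent and full $\sqrt{\text{NGD}}$ can have linear regret (Theorem 3).

3. Huh's effective depth $d_{\rm eff}=2d/(d+1)$ determines the sample complexity. Over the trace ball in dimension $n$, the worst-case exponent of $n$ is exactly $2-d_{\rm eff}$ (Theorem 4). At logarithmic depth, one unregularized pass with early stopping completes noisy low-rank matrices from a nearly optimal number of uniformly sampled entries (Corollary 1).

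4. From orthogonal weights of gain $2/3$, and for normalized data, the nuclear norm conjecture holds for $\sqrt{\text{NGD}}$-d in the deep limit, with arbitrary measurements. Under a null space condition, which holds for the optimal order of Gaussian measurements, the recovery error is exponentially small in the depth (Theorem 5).

## 2. Setup and notations

Consider weights $w_1,\dots,w_d$ with input and output dimension $n$ and hidden widths at least $n$. Write $\bar w=w_d\cdots w_1$, $w_{<i}=w_{i-1}\cdots w_1$ and $w_{>i}=w_d\cdots w_{i+1}$. Let $G$ be the gradient of a loss with respect to $\bar w$, or a stochastic estimate of it. The gradient of layer $i$ is $g_i=w_{>i}^\top G\,w_{<i}^\top$.

We write $\langle A,B\rangle={\rm Tr}[A^\top B]$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_r$ for the operator, Frobenius, nuclear and Schatten-$r$ norms. For symmetric $N$, $|N|=(N^2)^{1/2}$.

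**Curvature correction** We use the curvature $\boldsymbol H_+=\boldsymbol J\boldsymbol J^\top$ of Huh (2020), where $\boldsymbol J^\top$ is the derivative of $\boldsymbol w\mapsto\bar w$. This is the Fisher matrix for whitened inputs, and we use it for every loss. Its $i$-th diagonal block is $u\mapsto w_{>i}^\top w_{>i}\,u\,w_{<i}w_{<i}^\top$.

The rule $\sqrt[q]{\text{NGD}}$ moves along $-\boldsymbol H_+^{-1/q}\boldsymbol g$, with negative powers taken as pseudo-inverses. The rule $\sqrt[q]{\text{NGD}}$-d keeps only the diagonal blocks. NGD is $q=1$ and gradient descent is $q=\infty$. For $q=2$, the block-diagonal update is

$$w_i^+=w_i-\eta\,{\rm pol}(w_{>i})^\top G\,{\rm pol}(w_{<i})^\top ,\tag{1}$$

where ${\rm pol}(U\Sigma V^\top)=UV^\top$ is the polar factor. There is no damping.

**Positive networks** We call a network *positive* if

$$w_i=O_iMO_{i-1}^\top,\qquad M\succeq0,\quad O_i^\top O_i=I,\quad O_0=O_d=I.\tag{2}$$

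It is then balanced, $w_iw_i^\top=w_{i+1}^\top w_{i+1}$, and its map is $X:=\bar w=M^d$.

For even $d$, orthogonal weights of gain $\epsilon$ with mirrored halves, $w_{d+1-i}=w_i^\top$, form a positive network with $M=\epsilon I$. At $d=2$, every network with $w_2=w_1^\top$ is positive.

If $M$ is singular, the polar factors in (1) are ambiguous, and we use the ones supplied by the $O_i$. Starting from $M\succ0$, a step makes $M$ singular for at most $n$ values of $\eta$. This never happens in Theorem 5.

**Symmetric losses** We assume that the loss depends on $\bar w$ through its symmetric part, so that $G$ is symmetric. This is the setting of Gunasekar et al. (2017) and Arora et al. (2019).

A loss $\ell(W)$ on general $m\times m$ matrices is brought into this form by taking $n=2m$ and reading out $W=\frac12(\bar w_{21}+\bar w_{12}^\top)$ from the off-diagonal blocks. Rectangular matrices are padded with zeros. Then

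$$G=\tfrac12\widehat{\nabla\ell},\qquad \widehat Z:=\begin{bmatrix}0&Z^\top\\ Z&0\end{bmatrix}.\tag{3}$$

Every $W=U\Sigma V^\top$ is the read-out of its *lift* $\begin{bmatrix}V\\U\end{bmatrix}\Sigma\begin{bmatrix}V\\U\end{bmatrix}^\top\succeq0$, whose nonzero eigenvalues are twice the nonzero singular values of $W$. Positivity therefore places no restriction on $W$.

Except in Section 5, $d$ is even, the initial network is positive, and training uses (1).

## 3. Parameter dynamics

The conservation law of Huh (2020) holds for full curvature corrections in continuous time. On positive networks, the block-diagonal square root obeys a stronger law, at finite step size.

**Theorem 1.** *For every symmetric $G$ and every $\eta>0$, the update (1) takes a positive network of even depth to a positive network, with*

$$M^+=|M-\eta G|,\qquad\text{that is,}\qquad (X^+)^{1/d}=\big|X^{1/d}-\eta G\big|.\tag{4}$$

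*Proof.* By (2), $w_{<i}=O_{i-1}M^{i-1}$ and $w_{>i}=M^{d-i}O_i^\top$. Their polar factors are $O_{i-1}$ and $O_i^\top$. Hence

$$w_i^+=O_iNO_{i-1}^\top,\qquad N=M-\eta G.$$

Write $N=S|N|$, where $S$ is symmetric, orthogonal and commutes with $N$. Put $O_i^+=O_iS^i$. Then

$$O_i^+|N|(O_{i-1}^+)^\top=O_iS^{2i-1}|N|O_{i-1}^\top=w_i^+.$$

Finally, $O_0^+=I$, and $O_d^+=S^d=I$ because $d$ is even. □

Without the absolute value, (4) is mirror descent with the potential $\frac d{d+1}{\rm Tr}\,X^{1+1/d}$. The absolute value reflects the iterate at the boundary of the positive cone. The theorem requires no convexity and no commutation between $G$ and $M$. A scalar precedent is the Isotron update, which discards the positive derivative of a link function (Kalai & Sastry, 2009).

**Tied and quadratic networks** The proof also preserves the relation $O_{d-i}=O_i$. Mirrored halves therefore stay mirrored, and $X=P^\top P$ with $P=w_{d/2}\cdots w_1$. The theorem thus covers two-tower models $\langle Px,Px'\rangle$ and networks $\|Px\|^2$ with a quadratic activation.

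**Ordinary two-layer networks** Let $W=v_2v_1$ have hidden width at least $2m$ and *arbitrary* initial weights. Set $w_1=[\,v_1\ \ v_2^\top]=w_2^\top$. When $w_1$ has full column rank, (1) reads

$$v_1^+=v_1-\tfrac\eta2C^{-1/2}v_2^\top\nabla\ell,\qquad v_2^+=v_2-\tfrac\eta2\nabla\ell\,v_1^\top C^{-1/2},\qquad C=v_1v_1^\top+v_2^\top v_2 .$$

At depth two, the theorem therefore needs neither symmetry nor balance, provided that the two curvature factors of the hidden layer are pooled.

## 4. Map dynamics

### 4.1. A potential for every comparator

For $A\succeq0$, define

$$\Phi_A(M)=\tfrac1{d+1}{\rm Tr}\,M^{d+1}-\langle A,M\rangle+\tfrac d{d+1}{\rm Tr}\,A^{1+1/d}.\tag{5}$$

This is nonnegative by Young's inequality. Such potentials are classical in the analysis of $p$-norm algorithms (Gentile, 2003; Kakade et al., 2012). We need a version that allows the reflection and keeps track of the matrix $G^2$.

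**Lemma 1.** *If $\|G\|\le b$, then for all $A\succeq0$ and $\eta>0$,*

$$\Phi_A(M^+)\le\Phi_A(M)-\eta\langle G,X-A\rangle+d\eta^2\,{\rm Tr}\big[\big(M^{d-1}+(d\eta b)^{d-1}I\big)G^2\big].\tag{6}$$

The proof is in S.I.1. Given a radius $R>0$, put

$$\rho=R^{1/d},\qquad \nu=n^{1/(d+1)}.$$

Note that $\|X\|_{1+1/d}=\|M\|_{d+1}^d$. Suppose that $G^2\preceq vI$ and $d\eta b\nu\le\rho$. By Hölder's inequality, the last term of (6) is then at most

$$d\eta^2v\nu^2\big(\|M\|_{d+1}^{d-1}+\rho^{d-1}\big).\tag{7}$$

If only $\mathbb E[G^2\mid M]\preceq vI$, the same bound holds in conditional expectation.

**Lemma 2.** *Let $\|A\|_{1+1/d}\le R$ and $\|X_0\|_{1+1/d}\le R$. Then $\Phi_A(M_0)\le\rho R$. If a random $M\succeq0$ satisfies $\mathbb E\,\Phi_A(M)\le\Phi_A(M_0)$, then $\theta=(\mathbb E\,{\rm Tr}\,M^{d+1})^{1/(d+1)}$ satisfies $\theta^d\le(d+2)R$.*

*Proof.* The first claim follows from $\langle A,M_0\rangle\ge0$. For the second, Hölder's inequality gives $\mathbb E\langle A,M\rangle\le R\theta$, so $\theta^{d+1}\le(d+1)R\theta+\rho R$. Either $\theta\le\rho$, or division by $\theta$ gives the claim. □

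### 4.2. Regret

**Theorem 2.** *Let $T\ge d$ and $\|X_0\|_{1+1/d}\le R$. Let $L_0,\dots,L_{T-1}$ be convex losses, possibly chosen adaptively, with subgradients $\|G_t\|\le b$. Take $\eta=\rho/(\nu b\sqrt{dT})$. After each step, multiply all layers by the largest factor at most one that gives $\|X\|_{1+1/d}\le R$. Then, for every $A\succeq0$ with $\|A\|_{1+1/d}\le R$,*

$$\sum_{t<T}\big(L_t(X_t)-L_t(A)\big)\le3\,n^{1/(d+1)}\,bR\sqrt{dT}.$$

*Proof.* As long as $s\|M\|_{d+1}\ge\rho$,

$$\tfrac{\partial}{\partial s}\Phi_A(sM)\ge\|M\|_{d+1}\big((s\|M\|_{d+1})^d-R\big)\ge0.$$

So the rescaling does not increase $\Phi_A$. Since $T\ge d$, we have $d\eta b\nu\le\rho$. Sum (6), using (7) with $v=b^2$ and convexity. The regret is at most

$$\frac{\rho R}{\eta}+2Td\eta b^2\nu^2\rho^{d-1}=3\nu bR\sqrt{dT}.\qquad\square$$

For $d$ of order $\log n$, the regret against all $A\succeq0$ with ${\rm Tr}\,A\le R$ is $O(bR\sqrt{T\log n})$. This is the optimal order, which is attained by matrix exponentiated gradient (Tsuda et al., 2005). The rescaling is used nowhere else in this paper.

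## 5. Effect of the exponent and of the block-diagonal approximation

We now compare all the rules in continuous time. Let $d\ge2$ and $n\ge2$, start from $w_i=I$, and drive the network by a piecewise continuous symmetric signal $G(t)$. Put $Z(t)=-\int_0^tG$.

We call a rule *path independent* if $\bar w(t)$ depends only on $Z(t)$, for all signals with $\int\|G\|$ small enough. Every mirror flow has this property.

**Theorem 3.** *Let $1\le q\le\infty$.*

*(a) $\sqrt[q]{\text{NGD}}$-d is path independent if and only if $q\in\{1,2\}$. The full rule $\sqrt[q]{\text{NGD}}$ is path independent if and only if $q=1$.*

*(b) For each full rule with $q>1$, including gradient descent, there are a bounded periodic signal and an $A\succeq0$ with ${\rm Tr}\,A\le1$ for which the regret $\int_0^T\langle G,\bar w-A\rangle\,dt$ grows linearly in $T$.*

*Proof.* (a) Put $\beta=1-1/q$, and let $\mathcal K(G)=\sum_iw_{>i}w_{>i}^\top G\,w_{<i}^\top w_{<i}$. The full and block-diagonal rules give, respectively,

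$$\dot{\bar w}=-\mathcal K^\beta(G),\qquad \dot{\bar w}=-\sum_i(w_{>i}w_{>i}^\top)^\beta\,G\,(w_{<i}^\top w_{<i})^\beta.\tag{8}$$

For $q=1$, $\dot{\bar w}$ is a constant multiple of $G$. For the block-diagonal rule with $q=2$, every layer equals $I+Z$. These rules are path independent.

Conversely, let $\beta>0$. Under a constant signal, all layers stay equal and commute with $G$. By (8), $\bar w=f(Z)$, where

$$f'=cf^p,\qquad f(0)=1,\qquad p=2\beta(1-1/d).$$

Here $c=d^\beta$ for the full rule and $c=d$ for the block-diagonal rule. Path independence forces $\bar w=f(Z)$ for all small signals.

Use a constant diagonal signal to reach $\bar w={\rm diag}(e^s,e^{-s},1,\dots,1)$. Then switch to a signal supported on the entries $(1,2)$ and $(2,1)$. If $\bar w=f(Z)$, the ratio $\dot{\bar w}_{12}/\dot Z_{12}$ at the switch is the divided difference of $f$, namely

$$c\,\frac{\int_{-s}^se^u\,du}{\int_{-s}^se^{(1-p)u}\,du}=c\Big(1+\frac{p(2-p)}6s^2+O(s^4)\Big).$$

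By (8), this ratio is $cE_1(s)^\beta$ for the full rule and $cE_\beta(s)$ for the block-diagonal rule, where

$$E_\beta(s)=\frac1d\sum_{i=1}^de^{2\beta s(d+1-2i)/d}=1+\frac23\beta^2(1-d^{-2})s^2+O(s^4).$$

Compare the coefficients of $s^2$ and divide by $p$. The full rule requires $2-p=2(1+1/d)$, which is impossible. The block-diagonal rule requires $2-p=2\beta(1+1/d)$, which means $\beta=1/2$.

(b) Full rules preserve balance (Huh, 2020, Theorem 1). At a balanced network with map $X\succ0$, we have $w_{>i}w_{>i}^\top=X^{2(d-i)/d}$ and $w_{<i}^\top w_{<i}=X^{2(i-1)/d}$ (Arora et al., 2018). So $\mathcal K=\mathcal K_X$ depends only on $X$, and it is invertible on symmetric matrices. Every piecewise smooth path of positive definite matrices is therefore realized by the signal $G=-\mathcal K_X^{-\beta}\dot X$.

Suppose that $\oint G\,dt=0$ on every loop through $I$. Then $Z$ is a function of $X$ with invertible derivative, which contradicts (a). So some loop has $\oint G\,dt\ne0$.

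The regret over this loop is a nonconstant affine function of $A$. It is therefore nonzero at some $A\succeq0$ with ${\rm Tr}\,A\le1$. Reverse the loop if necessary to make the regret positive, and repeat the loop. □

The use of a loop to accumulate regret follows Barakat et al. (2026). In contrast, the $\sqrt{\text{NGD}}$-d flow satisfies $\dot\Phi_A=-\langle G,X-A\rangle$ while $M\succ0$. Its regret is at most $\Phi_A(M_0)$ over any such horizon.

## 6. Generalization

### 6.1. Effective depth and sample complexity

Let $L$ be a convex risk. At each step, a fresh sample supplies a symmetric $G_t$ with

$$\mathbb E[G_t\mid\text{past}]\in\partial L(X_t),\qquad\|G_t\|\le b,\qquad\mathbb E[G_t^2\mid\text{past}]\preceq vI.\tag{9}$$

There is no projection and no weight decay.

**Theorem 4.** *(a) Assume (9). Let $A\succeq0$, $\|A\|_{1+1/d}\le R$ and $\|X_0\|_{1+1/d}\le R$. For $\delta>0$, put*

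$$T=\max\Big\{\frac{4d(d+3)\,\nu^2vR^2}{\delta^2},\ \frac{2d\nu bR}{\delta}\Big\},\qquad\eta=\frac{2\rho R}{\delta T}.$$

*Then $\mathbb E\,L(X_t)\le L(A)+\delta$ for some $t\le T$.*

*(b) For every $n\ge2$ and even $d$, there are a problem with $b=v=1$ and an $A\succeq0$ with ${\rm Tr}\,A=1$ that have the following property. For every constant step size and every $M_0=\epsilon I$ with $\epsilon\ge0$, the bound $\mathbb E\,L(X_t)\le L(A)+\frac12$ implies*

$$t\ge\tfrac18(n-1)^{2/(d+1)}-\tfrac12 .$$

*Proof.* (a) Suppose that $\mathbb E\,L(X_t)>L(A)+\delta$ for all $t\le T$. We show by induction that each of these steps lowers $\mathbb E\,\Phi_A$ by at least $\eta\delta/2$.

If this holds before step $t$, then Lemma 2 and Jensen's inequality give $\mathbb E\|M_t\|_{d+1}^{d-1}\le(d+2)\rho^{d-1}$. The choice of $T$ gives $d\eta b\nu\le\rho$. By (7), the expected last term of (6) is at most

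$$d(d+3)\eta^2v\nu^2\rho^{d-1}\le\eta\delta/2.$$

By convexity, the expected linear term is at most $-\eta\delta$. This completes the induction. After $\lfloor T\rfloor+1$ steps, the total decrease exceeds $\rho R\ge\Phi_A(M_0)$, which is impossible.

(b) Let $\mu=(n-1)^{-1/(d+1)}$, and take

$$L(X)=|X_{11}-1|+\mu\sum_{j\ge2}X_{jj},\qquad A=e_1e_1^\top.$$

Let $G_t$ be diagonal. Its first entry is ${\rm sign}(X_{11}-1)$, and its other entries are independent signs of mean $\mu$. Then $M_t$ stays diagonal.

For $j\ge2$, put $u_t=\mathbb E\,(M_t)_{jj}^2$. By (4),

$$u_{t+1}\ge u_t-2\eta\mu\sqrt{u_t}+\eta^2\ge(1-2\mu^2)u_t+\eta^2/2.$$

We may assume $t\le1/(4\mu^2)$, since otherwise there is nothing to prove. The recursion then gives $u_t\ge\epsilon^2/2+\eta^2t/4$.

Now suppose $\mathbb E\,L(X_t)\le1/2$. The first diagonal entry is deterministic and at least $1/2$, so $(\epsilon+\eta t)^2\ge2^{-2/d}\ge1/2$. Jensen's inequality for the other entries gives $(n-1)\mu\,u_t^{d/2}\le1/2$, so $u_t\le\mu^2$. By Cauchy–Schwarz,

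$$\tfrac12\le(\epsilon+\eta t)^2\le(\epsilon^2/2+\eta^2t/4)(2+4t)\le\mu^2(2+4t).\qquad\square$$

For $b=v=R=1$ and $\delta=1/2$, part (a) gives $T=16d(d+3)n^{2/(d+1)}$. The two parts have the same exponent,

$$\frac2{d+1}=2-d_{\rm eff},\qquad d_{\rm eff}=\frac{2d}{d+1}.$$

Huh (2020) introduced $d_{\rm eff}$ to describe the shape of learning curves. It also measures the statistical benefit of depth: every additional pair of layers lowers the worst-case exponent.

**Corollary 1.** *Let each sample be a uniformly random entry of an $m\times m$ matrix, with an arbitrary random label. Let the loss be convex and 1-Lipschitz in the prediction. Use the read-out (3) and $M_0=\epsilon I$ with $0\le\epsilon\le1$. Fix $k\le m$, $0<\delta\le1$, and a matrix $W_*$ of rank at most $k$ with $\|W_*\|_F\le m$. With the step size of Theorem 4, the expected risk comes within $\delta$ of the risk of $W_*$ after at most*

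$$4d(d+3)\;mk\,(2m/k)^{2/(d+1)}\,\delta^{-2}$$

*samples.*

*Proof.* By (3), we can take $b=1/2$ and $v=1/(4m)$. Both $X_0$ and the lift of $W_*$ have Schatten-$(1+1/d)$ norm at most $R=2mk^{1/2-1/(d+1)}$. Apply Theorem 4(a), in which the first term of the maximum is now the larger. □

For $d$ of order $\log(2m/k)$, the bound is $O(mk\log^2(2m/k)/\delta^2)$. Up to logarithms, this is the rate of explicit trace-norm regularization (Foygel & Srebro, 2011). It does not involve the condition number or the incoherence of $W_*$.

### 6.2. Implicit bias and low-rank recovery

Let $\ell(W)=\frac12\|\mathcal AW-y\|^2$ on $m\times m$ matrices, where $\mathcal A$ is any nonzero linear map. Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $\mathcal A$. Write $\|H\|_{(j)}$ for the sum of the $j$ largest singular values of $H$. The null space condition used below is

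$$\|H\|_{(2k)}\le\tfrac18\|H\|_*\qquad\text{for all }H\in\ker\mathcal A.\tag{10}$$

**Theorem 5.** *Suppose that $\mathcal AW_*=y$ for some $W_*$ with $\|W_*\|\le1$. Let $d$ be even, with*

$$\lambda:=\frac{\log(2m(d+2))}{d}\le\frac1{10}.$$

*Use the read-out (3), $M_0=\frac23I$, and $\eta=1/(2md(d+3)\|\mathcal A\|^2)$. Then no reflection occurs, and the following hold.*

*(a) $W_t$ converges to an interpolant $W_\infty$. For $t\ge1$,*

$$\|\mathcal AW_t-y\|^2\le16d(d+3)m^2\|\mathcal A\|^2/t .$$

*(b) The limit satisfies*

$$\|W_\infty\|_*\le(1+9\lambda)\min_{\mathcal AW=y}\|W\|_*+\frac1d .$$

*(c) If $W_*$ has rank at most $k$ and (10) holds, then for $t\ge1$,*

$$\|W_t-W_*\|_*\le m\Big(\frac56\Big)^d+60\,\kappa\sqrt{\frac{d(d+3)m^3}{t}} .$$

The proof is in S.I.2. Its key point is that, by (3), the spectrum of $M_t$ is symmetric about $2/3$. To reach zero, an eigenvalue would need a partner at $4/3$. The map would then have norm at least $(4/3)^d$, which the potential forbids.

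Since $\lambda\to0$ as $d\to\infty$, part (b) is the nuclear norm conjecture for this rule in the deep limit. It makes no assumption on the measurements.

For $Cmk\le P\le m^2/2$ Gaussian measurements, with $C$ an absolute constant, (10) holds and $\kappa=O(1)$ with high probability (S.I.3). By part (c), depth $O(\log(m/\delta))$ and $O(m^3\log^2(m/\delta)/\delta^2)$ steps then give error $\delta$. The algorithm does not use the rank, and the bound does not involve the smallest singular value of $W_*$.

The initial map is $\alpha I$ with $\alpha=(2/3)^d$, so the limiting error is at most $m\alpha^{0.44}$. Wu & Rebeschini (2021) asked for a recovery guarantee with a convergence rate, a polynomial dependence on the initial scale, and a sample size linear in the rank. Theorem 5 gives one, for the mirror map that the network itself supplies.

## 7. Discussion

**Speed and solution** In aligned problems, a full curvature correction changes only the timing of learning. With non-commuting gradients, the exponent also decides whether the network is affected by the order of its updates. Only two exponents remove this dependence. At $q=1$, the map follows Euclidean gradient flow and depth has no effect on its path. At $q=2$, the block-diagonal rule has a geometry that approaches that of the nuclear norm as the depth grows.

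**Block-diagonal approximation** Dropping the cross-layer curvature is usually a concession to cost. For the square root it is what makes the dynamics solvable, since Theorem 3 shows that the full rule has linear regret on some signals.

**Limitations** The reduction holds on an invariant family of networks, in exact arithmetic. For $d\ge4$, we have not shown that this family attracts nearby unbalanced networks. We do not treat odd depth, narrow bottlenecks, curvature estimated from the training sample, or deep asymmetric networks without the symmetric read-out. Theorem 4 shows that a good stopping time exists, and finding it in practice would require validation. The only nonlinear activation covered is the quadratic one.

## Supplemental Materials

### S.I.1. Proof of Lemma 1

We may assume $b>0$. Put $H=\eta G$, $N_s=M-sH$ and $\Psi(N)={\rm Tr}\,|N|^{d+1}/(d+1)$.

Since $|N_1|\succeq N_1$ and $A\succeq0$, we have $\langle A,M^+\rangle\ge\langle A,N_1\rangle$. Also $\Psi(M^+)=\Psi(N_1)$. Taylor's formula gives

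$$\Phi_A(M^+)\le\Phi_A(M)-\eta\langle G,X-A\rangle+\int_0^1(1-s)\,\partial_s^2\Psi(N_s)\,ds.\tag{S.1}$$

For $\tau>0$, define the smooth convex function

$$f(x)=(x^2+\tau)^{(d-1)/2}+(d\eta b)^{d-1}.$$

It satisfies $f(x)\ge|x|^{d-1}$. With $u=\sqrt{x^2+\tau}$, it also satisfies

$$\eta b\,|f'(x)|\le d\eta b\,u^{d-2}\le\max(u,d\eta b)^{d-1}\le f(x).$$

Let $g(x)={\rm sign}(x)|x|^d$. A divided difference is an average of the derivative over an interval. By the convexity of $f$, the divided differences of $g$ and $f$ therefore obey

$$g^{[1]}(x,y)\le d\,\frac{f(x)+f(y)}2,\qquad |f^{[1]}(x,y)|\le\frac{f(x)+f(y)}{2\eta b}.$$

Put $\phi(s)={\rm Tr}[f(N_s)H^2]$, and work in an eigenbasis of $N_s$ with eigenvalues $x_i$. The derivative of a $C^1$ matrix function is entrywise multiplication by its divided differences (Bhatia, 1997, Theorem V.3.3). Hence

$$\partial_s^2\Psi(N_s)=\sum_{i,j}g^{[1]}(x_i,x_j)H_{ij}^2\le d\,\phi(s).$$

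The same formula and Cauchy–Schwarz give

$$|\phi'(s)|\le\frac1{\eta b}\sum_if(x_i)\sum_j|H_{ij}|\,|(H^2)_{ij}|\le\frac1{\eta b}\sum_if(x_i)\sqrt{(H^2)_{ii}(H^4)_{ii}}\le\phi(s),$$

where the last step uses $H^4\preceq(\eta b)^2H^2$. So $\phi(s)\le e^s\phi(0)$, and the integral in (S.1) is at most $(e-2)d\,\phi(0)\le d\,\phi(0)$. Letting $\tau\to0$ gives (6). □

### S.I.2. Proof of Theorem 5

Put $\epsilon=2/3$, $R=2m$ and $r_t=\mathcal AW_t-y$. Let $A$ be the lift of $W_*$. The hypotheses of Lemma 2 hold, and $e^{\lambda d}=(d+2)R$.

**The potential decreases** Suppose that $\Phi_A(M_t)\le\Phi_A(M_0)$. By Lemma 2,

$$\|X_t\|_{1+1/d}\le(d+2)R,\qquad\text{so}\qquad\|M_t\|\le e^\lambda,\qquad\|W_t-W_*\|_F\le(d+3)R.\tag{S.2}$$

By (3),

$$\langle G_t,X_t-A\rangle=\|r_t\|^2,\qquad\|G_t\|_F^2\le\tfrac12\|\mathcal A\|^2\|r_t\|^2,\qquad\|G_t\|\le\tfrac12\|\mathcal A\|^2(d+3)R\le\frac1{d\eta}.$$

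Apply Lemma 1 with $b=1/(d\eta)$. Its last term is at most $d\eta^2(d+3)R\,\|G_t\|_F^2\le\frac\eta2\|r_t\|^2$. So $\Phi_A$ decreases by at least $\frac\eta2\|r_t\|^2$.

By induction, (S.2) holds for all $t$. Since $\rho\le e^\lambda\le2$,

$$\sum_t\|r_t\|^2\le\frac{2\rho R}\eta\le16d(d+3)m^2\|\mathcal A\|^2.\tag{S.3}$$

**No reflection occurs** We claim that

$$M_t=\epsilon I+\widehat Z_t\succ0,\qquad Z_t\in{\rm range}\,\mathcal A^*,\qquad\|Z_t\|\le e^\lambda-\epsilon<\tfrac12.\tag{S.4}$$

This holds at $t=0$ with $Z_0=0$. If it holds at $t$, then $M_t-\eta G_t=\epsilon I+\widehat Z_{t+1}$, where $Z_{t+1}=Z_t-\frac\eta2\mathcal A^*r_t$.

The extreme eigenvalues of this matrix are $\epsilon\pm\|Z_{t+1}\|$. Its norm equals $\|M_{t+1}\|$, which is at most $e^\lambda$ by (S.2). Hence $\|Z_{t+1}\|\le e^\lambda-\epsilon<\frac12<\epsilon$. The matrix is therefore positive definite and equals $M_{t+1}$. This proves (S.4).

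**Part (a)** Let $M,N\succeq0$ have norm at most $e^\lambda$. Then

$$\langle N-M,N^d-M^d\rangle\ge\frac{\|N^d-M^d\|_F^2}{d(d+2)R}.\tag{S.5}$$

To see this, take an eigenpair $(x,u)$ of $N$ and an eigenpair $(x',u')$ of $M$. We have $u^\top(N^j-M^j)u'=(x^j-x'^j)\,u^\top u'$ and $|x^d-x'^d|\le d(d+2)R\,|x-x'|$. Summing over the two eigenbases gives (S.5).

Apply (S.5) to $M_t$ and $M_{t+1}=M_t-\eta G_t$. This gives

$$\langle G_t,X_{t+1}-X_t\rangle\le-\|\mathcal A\|^2\|X_{t+1}-X_t\|_F^2.$$

Since

$$\ell(W_{t+1})-\ell(W_t)=\langle G_t,X_{t+1}-X_t\rangle+\tfrac12\|\mathcal A(W_{t+1}-W_t)\|^2,$$

the loss does not increase. The rate now follows from (S.3).

The sequence $Z_t$ is bounded. Any two of its limit points $Z,Z'$ lie in ${\rm range}\,\mathcal A^*$, and their read-outs $W,W'$ are interpolants. So $\langle Z-Z',W-W'\rangle=0$. By (S.5), the corresponding maps coincide, and hence $Z=Z'$. Thus the iterates converge.

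**Singular values** Let $Z$ be an iterate $Z_t$ or the limit, and write $Z=U\,{\rm diag}(z_i)V^\top$ with $z_1\ge z_2\ge\cdots\ge0$. The odd powers of $\widehat Z$ in $(\epsilon I+\widehat Z)^d$ give

$$W=U\,{\rm diag}(\sigma_i)V^\top,\qquad\sigma_i=\tfrac12\big[(\epsilon+z_i)^d-(\epsilon-z_i)^d\big].$$

The $\sigma_i$ are ordered in the same way as the $z_i$. For every $\zeta>0$,

$$z_i\sigma_i\ge\zeta\big(\sigma_i-\tfrac12(\epsilon+\zeta)^d\big).\tag{S.6}$$

This is clear when $z_i\ge\zeta$, and otherwise the right side is nonpositive.

**Part (b)** For any interpolant $W'$, (S.4) gives

$$\langle Z_\infty,W_\infty\rangle=\langle Z_\infty,W'\rangle\le(e^\lambda-\epsilon)\|W'\|_*.$$

Sum (S.6) over $i$ with $\zeta=e^{-\lambda}-\epsilon$. We obtain

$$\|W_\infty\|_*\le\frac{3e^\lambda-2}{3e^{-\lambda}-2}\,\|W'\|_*+\frac1{4(d+2)}.$$

For $\lambda\le1/10$, the first fraction is at most $1+9\lambda$.

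**Part (c)** Put $H=W_t-W_*$, and let $H_\perp$ be its orthogonal projection onto ${\rm range}\,\mathcal A^*$. Let $\sigma_i^*$ be the singular values of $W_*$. We use three standard inequalities (Bhatia, 1997, Chapters III and IV):

- von Neumann: $\langle Z_t,W_*\rangle\le\sum_{i\le k}z_i\sigma_i^*$.
- Mirsky: $\sum_{i\le k}|\sigma_i-\sigma_i^*|\le\|H\|_{(k)}$.
- Weyl: the $(i+k)$-th singular value of $H$ is at most $\sigma_i$.

By (S.4), $\langle Z_t,H\rangle=\langle Z_t,H_\perp\rangle\le\frac12\|H_\perp\|_*$. The first two inequalities then give

$$\sum_{i>k}z_i\sigma_i=\langle Z_t,H\rangle+\langle Z_t,W_*\rangle-\sum_{i\le k}z_i\sigma_i\le\tfrac12\|H_\perp\|_*+\tfrac12\|H\|_{(k)}.$$

Use the third inequality, followed by (S.6) with $\zeta=1/6$:

$$\|H\|_*\le\|H\|_{(2k)}+\sum_{i>k}\sigma_i\le4\|H\|_{(2k)}+3\|H_\perp\|_*+\tfrac m2\big(\tfrac56\big)^d.$$

Condition (10), applied to $H-H_\perp$, gives $\|H\|_{(2k)}\le\frac18\|H\|_*+\frac98\|H_\perp\|_*$. Hence

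$$\|H\|_*\le m\big(\tfrac56\big)^d+15\|H_\perp\|_*.$$

Finally, $\|H_\perp\|_*\le\sqrt m\,\kappa\|r_t\|/\|\mathcal A\|$. Part (a) completes the proof. □

### S.I.3. Gaussian measurements

We recall the standard argument for (10) (Recht et al., 2010). Suppose that

$$\tfrac23\|Y\|_F\le\|\mathcal AY\|\le\tfrac43\|Y\|_F\qquad\text{whenever }{\rm rank}\,Y\le s:=512k.$$

Split $H\in\ker\mathcal A$ into blocks $H_1,H_2,\dots$ of $s$ consecutive singular values, in decreasing order. Then

$$\|H_1\|_F\le2\sum_{j\ge2}\|H_j\|_F\le\frac{2\|H\|_*}{\sqrt s},\qquad\text{so}\qquad\|H\|_{(2k)}\le\sqrt{2k}\,\|H_1\|_F\le\tfrac18\|H\|_*.$$

Let $\mathcal A$ have $P\ge Cmk$ rows with independent $\mathcal N(0,1/P)$ entries. The restricted isometry above then holds with probability $1-O(e^{-cP})$, for absolute constants $C,c>0$ (Candès & Plan, 2011, Theorem 2.3). If also $P\le m^2/2$, the extreme singular values of this $P\times m^2$ Gaussian matrix have ratio $\kappa=O(1)$ with probability $1-O(e^{-cm^2})$.
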